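# Convergence of the Stochastic Perceptron via a Single Potential

Claude

*Autonomous unpublished manuscript*

**Abstract**

The stochastic perceptron (SP) of Liu, Tu, Qian, and Zhang trains a large margin hierarchical classifier by sampling examples with multiplicative weights. Their main theorem says that $O((\log n)/\epsilon^2)$ iterations give an $\epsilon$-optimal margin with probability $1-O(1/n)$. Its proof combines two regret bounds with a martingale concentration bound. We give a short proof that invokes none of the three. A single potential dominates the error of the output, and its first-order change vanishes in expectation, so Markov's inequality finishes the argument. The algorithm and the explicit iteration bound are unchanged, and separability is not needed. The proof also avoids a lemma of the original analysis that is false as stated.

## 1 Introduction

In hierarchical classification (HC), an input is labeled by a set of nodes in a tree. The large margin formulation has a constraint for every example and every wrong label, and there may be exponentially many labels. The SP algorithm (Liu et al. 2013) keeps only one weight per example. At each iteration it samples an example according to these weights and makes a perceptron update against the strongest wrong label.

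Randomized algorithms of this kind have been analyzed in two ways. The first treats the classifier and the sampler separately. One bounds the regret of each, and a concentration inequality connects the sampled payoffs to their means. This is the method of Clarkson, Hazan, and Woodruff (2010), whose sublinear perceptron also samples coordinates. Liu et al. (2013) adapt it to SP, and theirs is the only earlier proof of their theorem that we know. For a different sampled margin algorithm, Ji, Srebro, and Telgarsky (2021) likewise use separate high-probability estimates, for the smoothed margin and for the norm of the iterate.

The second way uses one potential for both players. It is due to Grigoriadis and Khachiyan (1995). The version closest to ours is Lemma 1 of Koufogiannakis and Young (2014), which shows that the product of the two players' total weights does not grow in expectation and then applies Markov's inequality. In those works both players use multiplicative weights, whereas the classifier in SP is projected onto a Euclidean ball.

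In this paper we carry the second method over to SP. The missing factor of the potential is a minimum of quadratics whose minimizer is exactly the normalizer computed by the algorithm. The whole analysis of the projection then consists of expanding one square. What remains is one scalar estimate, used twice with opposite signs.

Section 2 fixes notation and reviews the earlier argument. Section 3 states the algorithm and gives the complete proof. Section 4 contains two examples about the original statement and proof, neither of which is needed for Section 3.

## 2 Problem Formulation

Let $\mathcal D=\{(\mathbf x_i,\mathbf y_i)\}_{i=1}^n$, $n\ge2$, be a training set with labels in a finite set $\mathcal Y$, $|\mathcal Y|\ge2$. The tree structure of the labels plays no part in the analysis. Let $\Phi$ be a joint feature map with $\|\Phi(\mathbf x,\mathbf y)\|_2\le R$, where $R>0$. The feature gaps

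$$\Delta\Phi(\mathbf x_i,\mathbf z)=\Phi(\mathbf x_i,\mathbf y_i)-\Phi(\mathbf x_i,\mathbf z)$$

then have norm at most $G:=2R$. We write $B$ for the closed unit ball, and logarithms are natural.

**Definition 1** *The margin of $\mathbf w$ and the optimal margin are*

$$\mu(\mathbf w)=\min_{i,\ \mathbf z\ne\mathbf y_i}\mathbf w^\top\Delta\Phi(\mathbf x_i,\mathbf z),\qquad \delta=\max_{\mathbf w\in B}\mu(\mathbf w).$$

*The data are separable if $\delta>0$. A vector $\mathbf w\in B$ is $\epsilon$-optimal if $\mu(\mathbf w)\ge\delta-\epsilon$.*

We fix $\mathbf w_*\in B$ with $\mu(\mathbf w_*)=\delta$. Note that $\delta-\mu(\mathbf w)\le2G$ for all $\mathbf w\in B$.

### 2.1 The Regret Method

Liu et al. (2013) pass from $\delta$ to the margin of the output through three lemmas, which they state without proof.

1. A regret bound for lazily projected gradient ascent, attributed to Zinkevich (2003), compares $\delta$ with the margins of the sampled examples.
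2. A two-sided martingale bound, under a side condition on the step size, compares those margins with their conditional means.
3. A second-order regret bound for multiplicative weights compares the means with the margin of the worst example.

We make none of these intermediate comparisons. The conditional mean cancels within each iteration, before anything is summed.

## 3 The Perceptron Algorithm for HC

### 3.1 The Stochastic Perceptron Algorithm

Algorithm 1 below is Algorithm 2 of Liu et al. (2013), started at zero as their analysis requires. Their unnormalized iterate is $\mathbf s_t/\sqrt T$ in our notation.

> **Algorithm 1** Stochastic Perceptron
>
> Set $\mathbf s_1=\mathbf 0$ and $\mathbf u_1=\mathbf 1_n$. For $t=1,\dots,T$:
>
> 1. Put $\mathbf p_t=\mathbf u_t/\|\mathbf u_t\|_1$, $\ r_t=\max(\sqrt T,\|\mathbf s_t\|_2)$ and $\mathbf w_t=\mathbf s_t/r_t$.
> 2. For each $i$, let $\mathbf v_t(i)=\min_{\mathbf z\ne\mathbf y_i}\mathbf w_t^\top\Delta\Phi(\mathbf x_i,\mathbf z)$, attained at $\mathbf z_i$, and put
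> $$\mathbf u_{t+1}(i)=\mathbf u_t(i)\big(1-\eta\mathbf v_t(i)+\eta^2\mathbf v_t(i)^2\big).$$
> 3. Draw $i_t$ from $\mathbf p_t$. Put $\mathbf g_t=\Delta\Phi(\mathbf x_{i_t},\mathbf z_{i_t})$ and $\mathbf s_{t+1}=\mathbf s_t+\mathbf g_t$.
>
> Return $\bar{\mathbf w}=\frac1T\sum_{t=1}^T\mathbf w_t$.

Throughout, $0<\eta\le1/G$. The weights are positive, $|\mathbf v_t(i)|\le G$, and $\mathbf w_t^\top\mathbf g_t=\mathbf v_t(i_t)$. We write $\mathbb E_t$ for expectation over $i_t$ given everything computed before that draw, which includes $\mathbf u_{t+1}$.

### 3.2 Convergence Analysis

We use $1+x\le e^x$ and the following consequence of the exponential series:

$$e^x\le1+x+x^2\qquad(|x|\le1).\tag{1}$$

Define the potential

$$\Psi_t=\|\mathbf u_t\|_1^{1/\eta}\,e^{H(\mathbf s_t)},\qquad\text{where}\quad H(\mathbf s)=\min_{r\ge\sqrt T}\frac{r^2+\|\mathbf s\|_2^2}{2r}.$$

The fraction is always at least $\|\mathbf s\|_2$. It decreases in $r$ until $r=\|\mathbf s\|_2$ and increases afterwards, so for $\mathbf s=\mathbf s_t$ the minimum is attained at $r_t$. In particular, $\Psi_1=n^{1/\eta}e^{\sqrt T/2}$.

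The first lemma says that the final potential dominates the error.

**Lemma 1** *On every run, $\Psi_{T+1}\ge\exp\big(T(\delta-\mu(\bar{\mathbf w}))\big)$.*

**Proof:** Let $(i,\mathbf z)$ attain the minimum defining $\mu(\bar{\mathbf w})$. Then

$$\|\mathbf u_{T+1}\|_1^{1/\eta}\ge\mathbf u_{T+1}(i)^{1/\eta}\ge e^{-\sum_t\mathbf v_t(i)}\ge e^{-T\mu(\bar{\mathbf w})},$$

$$H(\mathbf s_{T+1})\ge\|\mathbf s_{T+1}\|_2\ge\sum_t\mathbf w_*^\top\mathbf g_t\ge T\delta.$$

The first line uses (1) and $\mathbf v_t(i)\le\mathbf w_t^\top\Delta\Phi(\mathbf x_i,\mathbf z)$. The second uses Definition 1. ■

The second lemma says that the potential grows slowly.

**Lemma 2** *For $0<\lambda\le1/G$,*

$$\mathbb E_t\,\Psi_{t+1}^\lambda\le\Psi_t^\lambda\,\exp\Big(\lambda G^2\Big(\eta+\lambda+\frac1{2\sqrt T}\Big)\Big).$$

**Proof:** Take $r=r_t$ in the minimum defining $H(\mathbf s_{t+1})$ and expand the square:

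$$H(\mathbf s_{t+1})\le\frac{r_t^2+\|\mathbf s_t+\mathbf g_t\|_2^2}{2r_t}\le H(\mathbf s_t)+\mathbf v_t(i_t)+\frac{G^2}{2\sqrt T}.\tag{2}$$

Put $m=\mathbf p_t^\top\mathbf v_t$. For every real $a$,

$$Q(a):=\sum_i\mathbf p_t(i)\big(1+a\mathbf v_t(i)+a^2\mathbf v_t(i)^2\big)\le 1+am+a^2G^2\le e^{am+a^2G^2}.\tag{3}$$

The weight update gives $\|\mathbf u_{t+1}\|_1=Q(-\eta)\|\mathbf u_t\|_1$, and (1) gives $\mathbb E_t\,e^{\lambda\mathbf v_t(i_t)}\le Q(\lambda)$. Hence, by (2) and then (3),

$$\begin{aligned}
\mathbb E_t(\Psi_{t+1}/\Psi_t)^\lambda
&\le Q(-\eta)^{\lambda/\eta}\cdot Q(\lambda)\cdot e^{\lambda G^2/(2\sqrt T)}\\
&\le e^{-\lambda m+\lambda\eta G^2}\cdot e^{\lambda m+\lambda^2G^2}\cdot e^{\lambda G^2/(2\sqrt T)}.
\end{aligned}$$

The two terms containing $m$ cancel. ■

Markov's inequality now gives an error bound for every number of iterations.

**Theorem 1** *Let $\theta=\sqrt{(\log n)/T}$, $c>0$ and $\eta=\min\{c\theta,1/G\}$. With probability at least $1-1/n$,*

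$$\delta-\mu(\bar{\mathbf w})\le\Big(\frac1c+2G+cG^2\Big)\theta+\frac{1+G^2}{2\sqrt T}.\tag{4}$$

**Proof:** The left side is at most $2G$, so we may assume $\theta\le1$ and take $\lambda=\theta/G$. With probability at least $1-1/n$ we have $\Psi_{T+1}^\lambda\le n\,\mathbb E\Psi_{T+1}^\lambda$. On this event, Lemmas 1 and 2 give

$$e^{\lambda T(\delta-\mu(\bar{\mathbf w}))}\le n\,\Psi_1^\lambda\exp\Big(\lambda TG^2\Big(\eta+\lambda+\frac1{2\sqrt T}\Big)\Big).$$

Taking logarithms and dividing by $\lambda T$,

$$\delta-\mu(\bar{\mathbf w})\le\Big(\frac{\theta^2}\lambda+\lambda G^2\Big)+\Big(\frac{\theta^2}\eta+\eta G^2\Big)+\frac{1+G^2}{2\sqrt T}.$$

The first bracket equals $2G\theta$. The second equals $(1/c+cG^2)\theta$ if $\eta=c\theta$. Otherwise $\theta/G\le\eta=1/G<c\theta$, and the bracket is smaller, since it increases in $\eta$ on $[\theta/G,\infty)$. ■

It remains to substitute the constants of Liu et al. (2013, Theorem 2). They leave $c$ unspecified, and Section 4 shows that it cannot be arbitrary.

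**Theorem 2** *Let $\epsilon>0$, and suppose that*

$$T\ge\left[\frac{(8R^2+6R+1)\sqrt{\log n}+2R}{\epsilon}\right]^2,\qquad \eta=\min\Big\{c\sqrt{\frac{\log n}T},\ \frac1{2R}\Big\},$$

*where $1\le c\le2$. Then $\bar{\mathbf w}$ is $\epsilon$-optimal with probability $1-O(1/n)$. More precisely, the probability is at least $1-1/n$ in each of the following cases:*

*(a) $c=3/2$ and $n\ge10$, for every $R$;*

*(b) $1\le c\le2$ and $\sqrt{\log n}\ge(2R-1)^2/(4R)$.*

**Proof:** The condition on $T$ reads $\epsilon\ge(1+3G+2G^2)\theta+G/\sqrt T$. Therefore $\epsilon$ minus the right side of (4) is at least

$$\frac1{\sqrt T}\left(\Big[1-\frac1c+G+(2-c)G^2\Big]\sqrt{\log n}-\frac{(G-1)^2}2\right).$$

In case (a), the square bracket is at least $(G-1)^2/3$, and $\sqrt{\log n}>3/2$. In case (b), it is at least $G$, and $\sqrt{\log n}\ge(G-1)^2/(2G)$. The expression is nonnegative in both cases. ■

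The lower bounds on $n$ only determine the constant in $O(1/n)$. For $c=3/2$, the failure probability is at most $9/n$ for all $n$, $R$ and $\epsilon$. Over the whole range $1\le c\le2$, the constant depends on $R$ alone, as does the one in $T=O((\log n)/\epsilon^2)$. When $R=1$, case (b) covers every $n\ge2$.

### 3.3 The Kernel Version

The proof uses only inner products, so it holds in any real Hilbert space. The kernel algorithm of Liu et al. (2013) computes the same $r_t$, $\mathbf v_t$ and $\mathbf p_t$ from kernel values. Theorems 1 and 2 therefore apply to the average of its iterates.

### 3.4 Origin of the Potential

Besides the product potential credited in Section 1, the proof draws on several known ideas.

- Up to scaling and an additive constant, $H$ is the function of Huber (1964), which is the usual potential for dual averaging on a ball (Nesterov 2009). Writing such a function as a minimum of quadratics is the half-quadratic device (Geman and Reynolds 1992).
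- The quantity $\log\Psi_t$ is an analogue of the energy conserved by continuous-time regularized learning in zero-sum games (Mertikopoulos, Papadimitriou, and Piliouras 2018; Bailey and Piliouras 2019).
- The estimates on $\mathbf u_t$ are the standard ones for this update (Clarkson, Hazan, and Woodruff 2010), and the bound $\|\mathbf s_{T+1}\|_2\ge T\delta$ goes back to Novikoff (1962).
- Tuning $\lambda$ before applying Markov's inequality is the method of Chernoff (1952).

Our contribution is to combine them into a direct proof for SP with the stated constants.

## 4 Examples

We first show that $c$ must be restricted. Let $\mathcal Y=\{1,-1\}$ and $\Phi(\mathbf x,y)=y\mathbf x/2$. Give every example the label $1$, and take $\mathbf x_1=\dots=\mathbf x_{n-1}=\mathbf e_1$ and $\mathbf x_n=\mathbf e_2$. Then $\delta=1/\sqrt2$. Choose $R=1$, $\epsilon=1/2$ and the smallest permitted $T$, which is $(900+o(1))\log n$.

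Until example $n$ is drawn, $\mathbf w_t$ is a multiple of $\mathbf e_1$. During this time $\mathbf u_t(n)=1$, while $\mathbf u_t(i)\ge e^{-\eta T}$ for $i<n$ by (1). The probability that example $n$ is ever drawn is thus at most

$$\frac{Te^{\eta T}}{n-1}\le n^{30c-1+o(1)}.$$

For fixed $c<1/30$, it follows that $\mu(\bar{\mathbf w})=0<\delta-\epsilon$ with probability tending to one.

Next, Lemma 1 of Liu et al. (2013) asserts, in our notation, that every sequence with $\|\mathbf g_t\|_2\le R$ satisfies

$$\Big\|\sum_t\mathbf g_t\Big\|_2-\sum_t\mathbf w_t^\top\mathbf g_t\le2R\sqrt T.$$

Take the scalar sequence $R,-R,R,-R,\dots$ with $T\ge R^2$ even. Then $w_t=0$ for odd $t$ and $w_t=R/\sqrt T$ for even $t$. The left side equals $R^2\sqrt T/2$, which violates the bound when $R>4$. The reason is that the step $1/\sqrt T$ is not scaled by $R$. The last term of (4) accounts for this, and Theorem 2 shows that the original iteration bound is nevertheless sufficient.

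## 5 Conclusion

We have proved the convergence theorem for the stochastic perceptron by bounding one potential from below and from above. The tools are the expansion of a square, two elementary inequalities for $e^x$, and Markov's inequality. The argument keeps the original algorithm and iteration bound, gives an explicit failure probability, and applies to any finite output space, whether or not the data are separable.
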